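\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\N}{\mathcal N}
\newcommand{\Pk}{\mathcal P_k}
\newcommand{\Cs}{\mathsf C}
\newcommand{\Ss}{\mathsf S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact Limits of Spectral Log-Density-Ratio Estimation\\
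with Arbitrary Kernels in the Gaussian Location Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach \cite{BachGauss} compared the variational and spectral estimators of the log-density ratio between $\N(\Delta,I)$ and $\N(0,I)$ in high dimension $m$, with linear features. The spectral estimator has a bias there, and nonlinear features were left as an extension. We determine how much any kernel and any penalty can gain. The answer depends on the criterion.

For the two-potential criterion, which the spectral method optimizes, we obtain a sharp barrier. With $m^\gamma$ observations, $\gamma>1$ not an integer, the best score over all kernels and penalties is the population score of polynomials of degree $\lfloor\gamma\rfloor$. For signal strength $s=\|\Delta\|^2$, the score of degree $k$ is at most $s\varphi(k/s)$, where $\varphi$ is given explicitly by elliptic functions and cannot be improved. Reaching risk $\eps$ takes $m^{(1+o(1))s\log^2(1/\eps)/(4\pi^2)}$ observations, whereas the variational estimator needs $O(m)$.

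When the sample sizes are proportional to $m$, we compute the optimal risk under all three criteria of \cite{BachGauss}. For the two criteria that only assess the log-density ratio, the bias can be removed entirely. With a linear kernel plus a narrow Gaussian kernel, a nearly interpolating spectral estimator approaches the optimal risk among all translation-equivariant estimators. It is strictly better than the optimally regularized variational estimator at every signal strength and all aspect ratios.
\end{abstract}

\section{Introduction}

The Kullback--Leibler (KL) divergence is a mixture of weighted chi-square divergences. The spectral method of \cite{BachSpec} uses this fact to estimate $\log(dp/dq)$ by a family of least-squares fits, one for each $\rho\in[0,1]$, and so avoids the empirical averages of exponentials that make variational estimators \cite{NWJ} unstable. In \cite{BachGauss}, the two approaches are compared on
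\[
q=\N(0,I),\qquad p=\N(\Delta,I),\qquad \Delta\in\R^m,\qquad s=\|\Delta\|^2,
\]
with linear features and sample sizes such that $m/n_p\to\alpha_p$ and $m/n_q\to\alpha_q$. The outcome is a trade-off. The spectral estimator has less variance, but it is biased even with infinite data, so the variational estimator wins when observations are plentiful.

This bias comes from the features, and in fixed dimension a rich kernel gives a consistent estimator \cite{BachSpec}. Accordingly, \cite{BachGauss} proposes nonlinear features as an extension, and studies a nuclear penalty as an improvement over ridge. We ask how far such changes can go. We use the three scores of \cite{BachGauss}, recalled in Section~\ref{sec:setup}: $\J$ and $\K$ assess the fitted log-density ratio, and $\LL$ is the population version of the spectral training objective. Each is at most $D(p\|q)=s/2$, and the difference is the risk.

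\paragraph{Contributions.}
Our first contribution, in Section~\ref{sec:pop}, is the bias of polynomial features. If $F_k(s)$ is the best $\LL$-score with features of degree $k$, then for all $k$ and $s$,
\[
F_k(s)\le s\,\varphi(k/s),\qquad\text{where}\qquad
\frac12-\varphi(\kappa)\sim\frac8e\sqrt\kappa\,e^{-2\pi\sqrt\kappa}\quad(\kappa\to\infty).
\]
The function $\varphi$ is explicit, and it is the exact limit of $F_k(s)/s$ as $k$ and $s$ grow proportionally.

The second, in Section~\ref{sec:poly}, is that no kernel and no penalty scores more than $F_k(s)$ under $\LL$ with $m^{k+1-\delta}$ observations, while $m^{k+\delta}$ observations suffice to reach $F_k(s)$. This determines the exponent of $m$ in the sample complexity.

The third, in Section~\ref{sec:prop}, gives the optimal risks in the regime of \cite{BachGauss}. With $\alpha=\alpha_p+\alpha_q$, they are
\[
\frac{s\alpha}{2(s+\alpha)}\quad\text{under $\J$ and $\K$},\qquad\qquad
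\frac s2-F_1\Big(\frac{s^2}{s+\alpha}\Big)\quad\text{under $\LL$}.
\]
The first value is optimal among all translation-equivariant estimators, and the second among translation-equivariant kernel fits. We show that the closed-form spectral estimator itself approaches the first value if its kernel lets it overfit. The trade-off of \cite{BachGauss} therefore disappears under $\J$ and $\K$, while no kernel removes the bias under $\LL$. Section~\ref{sec:comp} makes the comparison precise, and shows that overfitting is necessary when $s$ is large.

\subsection{Related work}

\paragraph{Lower bounds for kernel methods.}
In regression, kernel methods with about $m^k$ observations learn only polynomials of degree $k$ \cite{GMMM,MMM}; see also \cite{DWY}. For arbitrary kernels, such statements follow from dimension counting \cite{Barron,KMS,Hsu}, which we reuse. That argument needs the span of the kernel sections to be independent of the target. Here it is not, since the sample from $p$ depends on $\Delta$. We restore independence by rejection sampling, as in \cite{HJMR,HRS}.

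\paragraph{Moment-based divergences and polynomial approximation.}
The quantity $F_k$ is a relative of the Belavkin--Staszewski entropy \cite{BS}, which was applied to moment matrices in \cite{BachSOS}. We are not aware of earlier sharp rates in the degree. For a single Gaussian weight, root-exponential rates for functions analytic in a strip are classical \cite{Hille,WZ}. Our problem involves a continuum of two-component mixtures, and we need bounds that are uniform in their separation. We use weighted potential theory \cite{ST} and solve the resulting two-interval equilibrium problem explicitly.

\paragraph{Interpolation and shrinkage.}
In the proportional regime, nonlinear kernels act on the sample like a linear kernel plus a multiple of the identity \cite{ElKaroui}. This regularizes interpolation \cite{LR}, and kernels with a narrow spike are used in \cite{Haas} for the same purpose. What is new here is the effect on the integral over $\rho$, which turns the quadratic spectral potential into an affine one. The value $s\alpha/(s+\alpha)$ is Pinsker's risk for a Gaussian mean \cite{Pinsker}. For affine potentials our lower bound under $\J$ reduces to that result, and the work lies in allowing arbitrary potentials.

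\section{Problem setup}\label{sec:setup}

\subsection{Gaussian model and samples}

We observe $n_p$ points from $p$ and $n_q$ points from $q$, all independent, and list them as $z_1,\dots,z_n$, with $n=n_p+n_q$. The two sample means are $\hat\mu_p$ and $\hat\mu_q$, their difference is $\hat\Delta$, and the pooled mean is $\bar z$. We write $L=dp/dq$, and $\langle\cdot,\cdot\rangle_q$ for the inner product of $L^2(q)$. The orthonormal Hermite polynomials for $\N(0,1)$ are $h_0,h_1,\dots$

When $m\to\infty$, the signal strength $s>0$ is fixed. In lower bounds, $\Delta$ is uniform on the sphere of radius $\sqrt s$, and probabilities include this draw. These bounds thus hold for some $\Delta$ in general, and for every $\Delta$ if the estimator is rotation-equivariant. Upper bounds hold for every $\Delta$ on the sphere.

\subsection{Spectral potentials and evaluation criteria}

Following \cite{BachSpec,BachGauss}, functions $u(\rho,\cdot)$ with $\int_0^1\|u(\rho,\cdot)\|^2_{L^2(p+q)}d\rho<\infty$ define two potentials,
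\begin{equation}\label{eq:vw}
v=\int_0^1(1-\rho)\big[2u-\rho u^2\big]d\rho,\qquad
w=\int_0^1(1-\rho)\big[-2u-(1-\rho)u^2\big]d\rho .
\end{equation}
For $a,c>0$, we have the identity
\begin{equation}\label{eq:id}
\int_0^1\frac{(1-\rho)(a-c)^2}{\rho a+(1-\rho)c}\,d\rho=a\log\frac ac-a+c .
\end{equation}
Maximizing over $u$ pointwise gives $av+w\le a\log a-a+1$, and the choice $a=e^v$ gives $e^v\le1-w$. The three scores are
\[
\J=\E_p[v]-\log\E_q[e^v],\qquad \K=\E_p[v]+1-\E_q[e^v],\qquad \LL=\E_p[v]+\E_q[w].
\]
They satisfy $\LL\le\K\le\J\le s/2$. The first two are defined for any measurable $v$, possibly with value $-\infty$.

\begin{definition}[Kernel fit]\label{def:fit}
Fix, before $\Delta$ and the data are drawn, a finite-dimensional space $V_0\subset L^2(q)$ and a measurable function $\Gamma$ with $\Gamma(z,\cdot)\in L^2(q)$ for all $z$. A \emph{kernel fit} is any measurable rule that returns
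\[
\hat u(\rho,\cdot)\in V=V_0+\operatorname{span}\{\Gamma(z_1,\cdot),\dots,\Gamma(z_n,\cdot)\}\qquad\text{for all }\rho,
\]
and forms $(\hat v,\hat w)$ by \eqref{eq:vw}. Its \emph{size} is $N=\dim V_0+n$, or $N=\dim V_0$ if $\Gamma=0$.
\end{definition}

Both $V_0$ and $\Gamma$ may depend on $(m,n_p,n_q,s)$, and the coefficients may be chosen in any way. The definition covers kernel ridge estimators with any kernel, and linear features with any penalty, including the nuclear penalty of \cite{BachGauss}. After conditioning, it covers random features. It does not cover neural networks with trained hidden layers.

\subsection{Population scoring identities}

For $c>0$, let
\[
Q_{\rho,c}(u)=2\big(\E_p[u]-c\,\E_q[u]\big)-\rho\,\E_p[u^2]-c(1-\rho)\E_q[u^2],\qquad Q_\rho=Q_{\rho,1}.
\]
Then $\E_p[v]+c\,\E_q[w]=\int_0^1(1-\rho)Q_{\rho,c}(u(\rho,\cdot))d\rho$. For a subspace $V$, set
\[
F(V;c)=\int_0^1(1-\rho)\sup_{u\in V}Q_{\rho,c}(u)\,d\rho .
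\]
The integrand is at most $(1-\rho)\E_q[(L-c)^2/(\rho L+(1-\rho)c)]$. This envelope does not depend on $m$ or $V$, and is integrable by \eqref{eq:id}.

Suppose that $V\subset L^2(p+q)$ is finite-dimensional and contains the constants. Define the positive operator $A$ on $V$ by $\langle f,Ag\rangle_q=\E_p[fg]$. The supremum above equals $\langle1,(A-c)^2(\rho A+(1-\rho)c)^{-1}1\rangle_q$. Since $\langle1,A1\rangle_q=\langle1,1\rangle_q=1$, Eq.~\eqref{eq:id} gives the spectral formula of \cite{BachSpec} in the form
\begin{equation}\label{eq:spec}
F(V;c)=\langle1,(A\log A)1\rangle_q+c-1-\log c .
\end{equation}

Let $\Pk$ be the space of polynomials of total degree at most $k$, and define $F_k(s)=F(\Pk;1)$. The conditional expectation given $\Delta^\top x$ is the same under $p$ and $q$. It preserves $\Pk$ and, by Jensen's inequality, does not decrease $Q_{\rho,c}$. Hence $F_k(s)$ does not depend on $m$. The case $k=1$ is the one treated in \cite[Section 3]{BachGauss}:
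\begin{equation}\label{eq:F1}
F_1(s)=\int_0^1\frac{(1-\rho)s}{1+\rho(1-\rho)s}\,d\rho=2\sqrt{\frac s{s+4}}\operatorname{artanh}\sqrt{\frac s{s+4}} .
\end{equation}

We will also use the variables $f=\rho+\rho(1-\rho)u$ and $\ell=\log\frac{1-\rho}\rho$. Substitution gives
\begin{equation}\label{eq:f}
v=\int_\R\big[(1-\rho)^2-(1-f)^2\big]d\ell,\qquad
\rho(1-\rho)^2Q_\rho(u)=1-\rho-\mathcal E_\ell(f),
\end{equation}
where $\mathcal E_\ell(f)=\E_p[(1-f)^2]+e^\ell\,\E_q[f^2]$. In particular,
\begin{equation}\label{eq:Fk}
F_k(s)=\int_\R\Big[1-\rho-\min_{f\in\Pk}\mathcal E_\ell(f)\Big]d\ell .
\end{equation}

\section{Population behavior of polynomial features}\label{sec:pop}

For $T>0$, define by symmetric summation
\[
\Cs(\xi)=\sum_{j\in\mathbb Z}\coth(\xi+jT),\qquad
\Ss(\xi)=\Cs(\xi+i\pi/2)=\sum_{j\in\mathbb Z}\tanh(\xi+jT).
\]
Both functions are odd, have period $i\pi$, and increase by $2$ when $\xi$ increases by $T$. Thus $\Cs(T/2)=\Ss(T/2)=1$. Since $\Cs$ decreases from $+\infty$ on $(0,T)$ and $\Ss$ increases on $\R$, exactly one $\theta\in(0,T/4)$ solves
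\begin{equation}\label{eq:theta}
\Cs(2\theta)=\Ss(\theta+T/2).
\end{equation}
With this $\theta$, set
\begin{equation}\label{eq:curve}
\kappa_T=\frac14\sum_{j\in\mathbb Z}\frac1{\sinh^2(2\theta+jT)},\qquad
\varphi_T=\frac14\int_{-T/2}^{T/2}\big[\Ss(\theta+T/2)-\Ss(\theta+r)\big]\,\Ss'(r-\theta)\,dr .
\end{equation}

\begin{theorem}[Bias of degree $k$]\label{thm:pop}
The curve $\{(\kappa_T,\varphi_T):T>0\}$ is the graph of a concave increasing bijection $\varphi:(0,\infty)\to(0,1/2)$, and the following hold.
\begin{enumerate}
\item[(a)] For all $k\ge1$ and $s>0$, $F_k(s)\le s\,\varphi(k/s)$. For all $\kappa>0$, $F_{\lfloor\kappa s\rfloor}(s)/s\to\varphi(\kappa)$ as $s\to\infty$.
\item[(b)] As $\kappa\to\infty$, $\frac12-\varphi(\kappa)\sim\frac8e\sqrt\kappa\,e^{-2\pi\sqrt\kappa}$.
\item[(c)] For fixed $s>0$, as $k\to\infty$, $\log\big(\frac s2-F_k(s)\big)\sim-2\pi\sqrt{k/s}$.
\end{enumerate}
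\end{theorem}

\paragraph{Proof sketch.}
The full proof is in Appendix~\ref{app:pop}. By tensorization, $F_k(s)$ is superadditive in $(k,s)$, so its limit at large $s$ bounds it at every finite $s$. For large $s$, the integrand of \eqref{eq:Fk} becomes the indicator of an interval of $\ell$. It records whether a polynomial can be close to $1$ under $p$ with mean square below $e^{-\ell}$ under $q$. The zeros of the extremal polynomials fill two intervals, and the transition occurs when the mean of $p$ falls into the gap between them. Equation~\eqref{eq:theta} places that mean at the edge of the gap.

\section{High-dimensional limits with polynomially many observations}\label{sec:poly}

\begin{theorem}[Optimal score over all kernels and penalties]\label{thm:poly}
Fix an integer $k\ge1$ and $\delta>0$, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] Every kernel fit of size $N\le m^{k+1-\delta}$ satisfies $\LL\le F_k(s)+o_\P(1)$. More generally, for each fixed $c\in(0,1)$,
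\begin{equation}\label{eq:trade}
c\,\LL+(1-c)\,\K\le F_k(s)+\log(1/c)+o_\P(1).
\end{equation}
\item[(b)] If $\min(n_p,n_q)/m^k\to\infty$, the unregularized spectral estimator on $\Pk$ satisfies $\LL\to F_k(s)$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e=\Delta/\sqrt s$ and $H_j(x)=h_j(e^\top x)$, and let $\Pi_V$ be the orthogonal projection onto $V$ in $L^2(q)$. The first two steps show that
\begin{equation}\label{eq:blind}
\|\Pi_VH_j\|_q\to0\quad\text{in probability, for each }j>k .
\end{equation}

\emph{Step 1: a subspace independent of $\Delta$.}
Let $\Sigma=\E_e[H_j\otimes H_j]$. For unit vectors $e$ and $e'$, the inner product of $h_j(e^\top x)$ and $h_j(e'^\top x)$ is $(e^\top e')^j$. Taking them independent and uniform gives $\tr\Sigma^2=\E[(e^\top e')^{2j}]\le(2j-1)!!\,m^{-j}$. If $V'$ is independent of $\Delta$ and has dimension at most $N'$, the Cauchy--Schwarz inequality gives
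\begin{equation}\label{eq:dim}
\E\|\Pi_{V'}H_j\|_q^2=\E\tr(\Pi_{V'}\Sigma)\le\big((2j-1)!!\,N'/m^j\big)^{1/2}.
\end{equation}
This proves \eqref{eq:blind} when $\Gamma=0$.

\emph{Step 2: coupling.}
Otherwise $n\le N$. Let $M=\lceil m^{\delta/2}\rceil$ and $B=\sqrt M$. For each of the $n_p$ observations from $p$, draw a sequence of candidates from $q$, independently of $\Delta$. Accept a candidate $x$ with probability $\min(L(x)/B,1)$, and keep the first accepted one. Its density with respect to $q$ is proportional to $\min(L,B)$, and is at least $\min(L,B)$. For large $m$, its law is therefore within total variation distance
\[
p(L>B)\le\exp\big(-(\log B-s/2)^2/(2s)\big)
\]
of $p$. Since $\E_q[\min(L,B)]\ge1/2$, the first $M$ candidates are all rejected with probability at most $e^{-\sqrt M/2}$. Both bounds are $o(1/n)$.

Thus, after changing the joint law of $\Delta$ and the data by $o(1)$ in total variation, we have $V\subset V'$ with probability tending to one. Here $V'$ is spanned by $V_0$ and the sections at the $q$-sample and at the first $M$ candidates of each sequence. This space is independent of $\Delta$, and its dimension is at most $MN=o(m^{k+1})$. Now \eqref{eq:dim} gives \eqref{eq:blind}.

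\emph{Step 3: weak limits.}
By passing to subsequences, we may assume that \eqref{eq:blind} holds almost surely for all $j>k$. Fix $\rho\in(0,1)$ and $c\in(0,1]$, and take any $u_m\in V$ with $Q_{\rho,c}(u_m)\ge0$. Then
\begin{equation}\label{eq:norm}
c(1-\rho)\|u_m\|_q\le2\|L-c\|_q ,
\end{equation}
and the right side does not depend on $m$. The functions $g_m(r)=\E_q[u_m\mid e^\top x=r]$ are thus bounded in $L^2(\N(0,1))$, and their $j$-th Hermite coefficients $\langle u_m,H_j\rangle_q$ tend to zero for $j>k$. Every weak limit point of $(g_m)$ is therefore a polynomial of degree at most $k$.

In dimension one, $Q_{\rho,c}$ is concave and upper semicontinuous on $L^2(q)$ by Fatou's lemma, hence weakly upper semicontinuous. As $Q_{\rho,c}(u_m)\le Q_{\rho,c}(g_m)$, we get $\limsup_m\sup_VQ_{\rho,c}\le\sup_{\Pk}Q_{\rho,c}$. The integrable envelope and \eqref{eq:spec} then give
\[
\E_p[\hat v]+c\,\E_q[\hat w]\le F(V;c)\le F_k(s)+c-1-\log c+o_\P(1).
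\]
The case $c=1$ is the bound on $\LL$, and \eqref{eq:trade} follows from $\K\le\E_p[\hat v]+1$.

\emph{Step 4: attainment.}
Constants $C$ depend only on $(k,s)$. By Gaussian hypercontractivity \cite{Janson}, $\E[u^4]\le9^k(\E[u^2])^2$ for $u\in\Pk$, under $p$ and under $q$. With the Cauchy--Schwarz inequality, this makes the $L^2(p)$ and $L^2(q)$ norms equivalent on $\Pk$, up to a factor $C$.

We use the following form of \cite[Theorem 1.1]{Oliveira}. If $\E[u^4]\le b\,(\E[u^2])^2$ on a space of dimension $D$, then a universal multiple of $b(D+\log(2/\eta))$ observations ensures, with probability $1-\eta$, that the empirical mean satisfies $\hat\E[u^2]\ge\frac12\E[u^2]$ on the whole space. Since $\dim\Pk=O(m^k)$, this holds for both samples with probability tending to one.

Let $u_\rho$ maximize $Q_\rho$ on $\Pk$. It is a polynomial in $e^\top x$ whose coefficients are bounded uniformly in $\rho$ and $m$. For $d=\hat u(\rho,\cdot)-u_\rho$, the normal equations give
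\[
\rho\,\hat\E_p[d^2]+(1-\rho)\hat\E_q[d^2]
=(\hat\E_p-\E_p)\big[(1-\rho u_\rho)d\big]-(\hat\E_q-\E_q)\big[(1+(1-\rho)u_\rho)d\big].
\]
View the right side as a linear form in $d$ on $(\Pk,\|\cdot\|_q)$, with norm $X_\rho$. Expanding each term in an orthonormal basis and using the fourth-moment bound gives $\E[X_\rho^2]\le Cm^k/\min(n_p,n_q)$. On the event above, $\|d\|_q\le CX_\rho$ for all $\rho$. Hence $0\le F_k(s)-\LL\le C\int_0^1X_\rho^2\,d\rho\to0$ in probability.
\end{proof}

Theorems~\ref{thm:pop} and~\ref{thm:poly} together give the sample complexity.

\begin{corollary}[Sample exponent]\label{cor:exp}
Let $0<\eps<s/2-F_1(s)$, and let $k_*=k_*(s,\eps)$ be the least $k$ with $s/2-F_k(s)\le\eps$. For every $\delta>0$, kernel fits of size at most $m^{k_*-\delta}$ have $\LL$-risk above $\eps$ with probability tending to one, and some fit of size at most $m^{k_*+\delta}$ has $\LL$-risk at most $\eps+o_\P(1)$. Moreover,
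\[
k_*(s,\eps)\sim\frac s{4\pi^2}\log^2\frac1\eps\quad(\eps\to0),\qquad
k_*\Big(s,\frac{\eta s}2\Big)\sim s\,\varphi^{-1}\Big(\frac{1-\eta}2\Big)\quad(s\to\infty,\ 0<\eta<1).
\]
\end{corollary}

Thus, for large $s$, scoring any fixed fraction of the divergence already requires size $m^{\Theta(s)}$.

\section{Optimal risks in the proportional regime}\label{sec:prop}

\begin{assumption}[Proportional regime]\label{ass}
As $m\to\infty$, $m/n_p\to\alpha_p\in(0,\infty)$ and $m/n_q\to\alpha_q\in(0,\infty)$.
\end{assumption}

We use the same symbols for these ratios and their limits, and set
\[
\alpha=\alpha_p+\alpha_q,\qquad t=\frac s{s+\alpha},\qquad \bar s=\frac{s^2}{s+\alpha},\qquad \bar\rho=\frac{n_p}n=\frac{\alpha_q}\alpha .
\]
In probability, $\|\hat\Delta\|^2\to s+\alpha$, $\hat\Delta^\top\Delta\to s$ and $\hat\Delta^\top\bar z\to\bar\rho s$. Hence the affine function
\begin{equation}\label{eq:Theta}
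\Theta(x)=t\,\hat\Delta^\top(x-\bar z)+\bar\rho\,\bar s
\end{equation}
has limiting law $\N(0,\bar s)$ under $q$ and $\N(\bar s,\bar s)$ under $p$. In particular, $\K(\Theta-\bar s/2)\to\bar s/2$.

A fitted function is \emph{equivariant} if translating all observations by a vector translates the function by that vector. All estimators of \cite{BachGauss} have this property. It prevents an estimator from using the fact that $q$ was centered for notational convenience.

\subsection{Lower bounds}

\begin{theorem}[Limits on the three scores]\label{thm:prop}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] Every equivariant potential $\hat v$, spectral or not, satisfies $\K\le\J\le\bar s/2+o_\P(1)$.
\item[(b)] Every kernel fit with equivariant $\hat u$ and size $N\le m^{2-\delta}$, $\delta>0$, satisfies $\LL\le F_1(\bar s)+o_\P(1)$. The affine fit $\hat u(\rho,\cdot)=(\Theta-\rho\bar s)/(1+\rho(1-\rho)\bar s)$ attains this value.
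\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an effective Gaussian pair.}
For $\lambda\in\R$, let $p_\lambda=\N(\lambda\Delta,I)$ and $\bar p_\lambda=\N(\bar z+(\lambda-\bar\rho)t\hat\Delta,I)$. Note that $\|t\hat\Delta\|^2\to\bar s$. We claim that, for fixed $\lambda$ and every equivariant $\hat f$ with $|\hat f|\le1$,
\begin{equation}\label{eq:eff}
\E_{p_\lambda}[\hat f]-\E_{\bar p_\lambda}[\hat f]\to0\quad\text{in probability}.
\end{equation}
Write $\hat f(x)=f_0(x-\bar z)$, where $f_0$ depends only on the $\sigma$-field $\mathcal G$ generated by $\hat\Delta$ and the within-sample residuals. The function $\Psi(a)=\E_{\N(a,I)}[f_0]$ is $1$-Lipschitz. The two terms in \eqref{eq:eff} are $\Psi(a)$ and $\Psi(\bar a)$, for $a=\lambda\Delta-\bar z$ and $\bar a=(\lambda-\bar\rho)t\hat\Delta$.

Suppose first that $\Delta\sim\N(0,\frac smI)$. The vector $\bar z-\bar\rho\Delta\sim\N(0,I/n)$ is independent of $\Delta$ and $\mathcal G$. Given $\mathcal G$, we thus have $a\sim\N(\bar a,\sigma^2I)$ with $\sigma^2=O(1/m)$. By the Gaussian Poincar\'e inequality, the conditional variance of $\Psi(a)$ is at most $\sigma^2$. Its conditional mean is the integral of $f_0$ against $\N(\bar a,(1+\sigma^2)I)$, which is $\Psi(\bar a)+O(\sqrt m\,\sigma^2)$ by Pinsker's inequality. This proves \eqref{eq:eff} for the Gaussian prior.

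Now let $\Delta$ be uniform on the sphere, and take an independent $R>0$ with $mR^2\sim\chi^2_m$, so that $R\Delta$ has the Gaussian prior. Let $\P$ and $\P'$ be the laws of $(\Delta,R,\text{data})$ when the data have shift $\Delta$ and $R\Delta$, respectively. Given $(\Delta,R)$, the second moment of $d\P/d\P'$ under $\P'$ is $\exp(n_ps(R-1)^2)$, which is bounded in probability. Events of vanishing $\P'$-probability therefore have vanishing $\P$-probability. Replacing $R\Delta$ by $\Delta$ in $p_\lambda$ changes $\E_{p_\lambda}[\hat f]$ by $O(|R-1|)$, and \eqref{eq:eff} follows.

\emph{Step 2: proof of (a).}
We first make \eqref{eq:eff} uniform over the sets $\{\hat v>r\}$, $r\in\R$. Let $r_j$ be the $(j/J)$-quantile of $\hat v$ under $(\bar p_0+\bar p_1)/2$, for $0<j<J$. The sets $\{\hat v>r_j\}$ and $\{\hat v\ge r_j\}$, together with $\emptyset$ and $\R^m$, have equivariant indicators. Each $\{\hat v>r\}$ lies between two of them whose difference has $(\bar p_0+\bar p_1)$-mass at most $2/J$. Letting $m\to\infty$ and then $J\to\infty$ gives
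\[
\eta_m:=\sup_r\big(|(p-\bar p_1)(\hat v>r)|+|(q-\bar p_0)(\hat v>r)|\big)\to0\quad\text{in probability}.
\]

If $\J(v)>-\infty$, shift $v$ so that $\E_q[e^v]=1$. This changes neither $\J$ nor the family of level sets. Since $\int_\R e^rq(v>r)dr=1=\int_{-\infty}^0e^rdr$,
\[
\J(v)=\int_\R\big[p(v>r)-e^rq(v>r)-(1-e^r)_+\big]dr .
\]
Let $G_s(r)=\sup_B\,[p(B)-e^rq(B)]-(1-e^r)_+\ge0$, which depends on the Gaussian pair only through $s$. The choice $v=\log L$ gives the classical formula $\int G_s=s/2$ \cite{SV}. For $\hat v$, the integrand is at most $G_s(r)$, and also at most $G_{\|t\hat\Delta\|^2}(r)+(1+e^r)\eta_m$. Hence
\[
\J(\hat v)\le\tfrac12\|t\hat\Delta\|^2+\int_\R\min\{G_s(r),(1+e^r)\eta_m\}\,dr=\bar s/2+o_\P(1).
\]

\emph{Step 3: proof of (b).}
Fix $\rho\in(0,1)$ and let $u=\hat u(\rho,\cdot)$. We work on the event $Q_\rho(u)\ge0$, where $\|u\|_q$ is bounded by \eqref{eq:norm}. Let $d=\sqrt s\,\langle u,H_1\rangle_q$. The expansion $dp_\lambda/dq=\sum_j(\lambda\sqrt s)^jH_j/\sqrt{j!}$ and \eqref{eq:blind} with $k=1$ give, for each fixed $\lambda$,
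\[
\E_{p_\lambda}[u]=\E_q[u]+\lambda d+o_\P(1).
\]
Let $u_M$ be $u$ clipped to $[-M,M]$. By H\"older's inequality,
\[
\E_{p_\lambda}|u-u_M|\le M^{-1/2}\|u\|_q^{3/2}\|dp_\lambda/dq\|_{L^4(q)}=O(M^{-1/2}).
\]
For $h>0$, the Cauchy--Schwarz inequality gives
\[
\big(\E_{\bar p_{\lambda+h}}[u_M]-\E_{\bar p_\lambda}[u_M]\big)^2\le\big(e^{h^2\|t\hat\Delta\|^2}-1\big)\Var_{\bar p_\lambda}(u_M).
\]
Apply \eqref{eq:eff} to $u_M$ and $u_M^2$. As clipping does not increase variance,
\[
h^2d^2\le(e^{h^2\bar s}-1)\Var_{p_\lambda}(u)+O(M^{-1/2})+o_\P(1).
\]
Letting $M\to\infty$ and then $h\to0$ gives $\Var_{p_\lambda}(u)\ge d^2/\bar s-o_\P(1)$, which we use at $\lambda=0$ and $\lambda=1$. Moreover, $\rho(\E_p[u])^2+(1-\rho)(\E_q[u])^2\ge\rho(1-\rho)(\E_p[u]-\E_q[u])^2$. Therefore
\[
Q_\rho(u)\le2d-d^2\Big(\frac1{\bar s}+\rho(1-\rho)\Big)+o_\P(1)\le\frac{\bar s}{1+\rho(1-\rho)\bar s}+o_\P(1).
\]
The last bound is trivial when $Q_\rho(u)<0$. By dominated convergence with the integrable envelope, we may integrate it in $\rho$, and \eqref{eq:F1} gives the result. Attainment follows from the limiting laws of $\Theta$.
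\end{proof}

\subsection{A spectral estimator with optimal risk}

Consider the kernel
\[
\Gamma_\eps(x,y)=\eps\,x^\top y+m\,e^{-\|x-y\|^2}.
\]
For each $\rho$, let $\hat u(\rho,\cdot)$ maximize the empirical version of $Q_\rho$ minus $\zeta(\rho)$ times the squared kernel norm, with a free intercept. We take $\zeta(\rho)=\rho\zeta_p+(1-\rho)\zeta_q$. For $\zeta_p=\zeta_q$, this is the ridge spectral estimator of \cite{BachSpec,BachGauss} with kernel $\Gamma_\eps$. In general, it adds $\zeta_pI$ and $\zeta_qI$ to the two feature covariances, so one generalized eigendecomposition still computes it.

\begin{theorem}[Removing the bias by near-interpolation]\label{thm:ex}
Under Assumption~\ref{ass}, for every $\eta>0$ there are constants $\eps,\zeta_p,\zeta_q>0$, depending only on $(s,\alpha_p,\alpha_q,\eta)$, such that this equivariant estimator satisfies
\[
\J(\hat v)\ge\K(\hat v)\ge\bar s/2-\eta
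\]
with probability tending to one. For the bound on $\J$ alone, one may take any small enough $\eps$ and the single ridge parameter $\zeta_p=\zeta_q=\exp\big(-t\alpha^2/(4\alpha_p\eps)\big)$.
\end{theorem}

The mechanism can be read from \eqref{eq:f}. The narrow kernel absorbs the training labels, so that $f$ is nearly constant at a new point, with a slope of order $\eps$. The small ridge keeps this slope present over a range of $\ell$ of length of order $1/\eps$. The linear part of $v$ is then of order one, while its quadratic part is of order $\eps$.

\begin{proof}
We take $\eps\le1$. Constants $C$, and those in $O(\cdot)$, depend only on $(s,\alpha_p,\alpha_q)$.

\emph{Step 1: dual equations.}
The function $f=\rho+\rho(1-\rho)\hat u$ minimizes $\rho\,\hat\E_p[(1-f)^2]+(1-\rho)\hat\E_q[f^2]$ plus the same penalty. Let $Z\in\R^{n\times m}$ be the data matrix, and let $y\in\{0,1\}^n$ indicate the $p$-sample. Then $f=b+\frac1m\sum_i\gamma_i\Gamma_\eps(z_i,\cdot)$, where
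\begin{equation}\label{eq:dual}
(D+H)\gamma+b\mathbf 1=y,\qquad \mathbf 1^\top\gamma=0,\qquad H=\frac\eps mZZ^\top+E .
\end{equation}
Here $E_{ij}=e^{-\|z_i-z_j\|^2}1_{i\ne j}$, and $D$ is diagonal, with entries $1+\zeta(\rho)/(\alpha_p\rho)$ on the $p$-sample and $1+\zeta(\rho)/(\alpha_q(1-\rho))$ on the $q$-sample. Since $\mathbf 1^\top\gamma=0$, a translation of the data only changes $b$, and the fit is equivariant.

We have $\E\|E\|_F^2\le n^23^{-m}$. With probability tending to one, it therefore holds that $\|E\|\le e^{-m/2}$, $\|Z\|\le C\sqrt m$ and $\|\hat\mu_p\|+\|\hat\mu_q\|\le C$. We work on this event.

\emph{Step 2: perturbation.}
Define
\[
g=\Big(\alpha+\frac{\zeta_q}\rho+\frac{\zeta_p}{1-\rho}\Big)^{-1},\qquad
b_0=\rho+\alpha g\,(\bar\rho-\rho)\in[0,1],\qquad
\mu_\rho=b_0\hat\mu_p+(1-b_0)\hat\mu_q .
\]
For $H=0$, the solution of \eqref{eq:dual} is $(\gamma^0,b_0)$, where $\gamma^0_i=\alpha_pg$ on the $p$-sample and $\gamma^0_i=-\alpha_qg$ on the $q$-sample. Thus $Z^\top\gamma^0/m=g\hat\Delta$ and $\|\gamma^0\|=g\sqrt{\alpha m}$. Subtract the two systems and multiply by $(\gamma-\gamma^0)^\top$. As $D+H\succcurlyeq I/2$, we get $\|\gamma-\gamma^0\|\le2\|H\|\|\gamma^0\|$. For large $m$, the slope $\beta=\eps Z^\top\gamma/m$ then satisfies, for all $\rho$,
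\begin{equation}\label{eq:beta}
\|\beta-\eps g\hat\Delta\|\le C\eps^2g .
\end{equation}
Multiplying \eqref{eq:dual} by $\mathbf 1^\top D^{-1}$ shows that $b_0-\beta^\top\mu_\rho-b$ is a convex combination of the entries of $E\gamma$. Moreover, $\|e^{-\|\cdot-z\|^2}\|_{L^4(p+q)}\le2\cdot3^{-m/4}$ for every $z$. Hence $f$ differs in $L^4(p+q)$ from the affine function
\[
\tilde f(x)=b_0+\beta^\top(x-\mu_\rho)
\]
by at most $g$ times a quantity that is exponentially small in $m$.

Let $\tilde u,\tilde v,\tilde w$ correspond to $\tilde f$. We have $g/(\rho(1-\rho))\le1/\min(\zeta_p,\zeta_q)$. For fixed $(\eps,\zeta_p,\zeta_q)$, the functions $\hat u$ and $\tilde u$ are thus bounded in $L^4(p+q)$, and their difference tends to zero, uniformly in $\rho$. So $\hat v-\tilde v\to0$ in $L^2(p+q)$, while $\tilde v,\hat w,\tilde w$ stay bounded there. The inequality $e^v\le1-w$ gives
\[
|e^{\hat v}-e^{\tilde v}|\le|\hat v-\tilde v|\,(2-\hat w-\tilde w),
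\]
so $\E_q[e^{\hat v}]-\E_q[e^{\tilde v}]\to0$. Also, $\E_q[e^{\tilde v}]\ge e^{\E_q[\tilde v]}$ is bounded below. It is therefore enough to score $\tilde v$.

\emph{Step 3: integration over $\rho$.}
Put $\lambda=\eps\ell$. By \eqref{eq:f},
\begin{equation}\label{eq:vt}
\tilde v(x)=c_0+\frac2\eps\int_\R(1-b_0)\,\beta^\top(x-\mu_\rho)\,d\lambda-\frac1\eps\int_\R\big(\beta^\top(x-\mu_\rho)\big)^2d\lambda,
\end{equation}
where the deterministic constant $c_0$ is given by $\eps c_0=\int_\R\alpha g\,(\bar\rho-\rho)(2-\rho-b_0)\,d\lambda$. Choose
\[
\zeta_p=e^{-\lambda_p/\eps},\qquad\zeta_q=e^{-\lambda_q/\eps},\qquad
\lambda_p+\lambda_q=\frac{t\alpha}{2(1-\bar\rho)}=\frac{t\alpha^2}{2\alpha_p},
\]
with $\lambda_p,\lambda_q\ge\lambda_0$ for a small constant $\lambda_0>0$. We have $g\le\min\{1/\alpha,e^{(\lambda_q-\lambda)/\eps},e^{(\lambda_p+\lambda)/\eps}\}$. As $\eps\to0$, the function $\alpha g$ converges in $L^1(d\lambda)$ to the indicator of $(-\lambda_p,\lambda_q)$, uniformly over the choice of $(\lambda_p,\lambda_q)$. On that interval, $b_0\to\bar\rho$ and $\mu_\rho\to\bar z$.

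By \eqref{eq:beta}, the slope and intercept of the second term in \eqref{eq:vt} thus converge, uniformly in large $m$, to those of
\[
\frac{2(1-\bar\rho)(\lambda_p+\lambda_q)}\alpha\,\hat\Delta^\top(x-\bar z)=\Theta(x)-\bar\rho\,\bar s .
\]
The last term is $-R(x)$, with $R\ge0$ and $\|R\|_{L^2(p+q)}=O(\eps)$. Since $0\le1-e^{-R}\le R$, removing it changes $\E_p[\tilde v]$ and $\E_q[e^{\tilde v-c_0}]$ by $O(\eps)$. As $\J$ ignores $c_0$, this proves the claim for $\J$, in particular when $\lambda_p=\lambda_q$.

\emph{Step 4: the intercept.}
As $\eps\to0$, we have $\rho\to0$ for $\lambda>0$ and $\rho\to1$ for $\lambda<0$. Hence
\[
\eps c_0\to\lambda_q\,\bar\rho(2-\bar\rho)-\lambda_p(1-\bar\rho)^2 .
\]
If $\lambda_0$ is small, this limit is negative at $\lambda_q=\lambda_0$ and positive at $\lambda_p=\lambda_0$. The constant $c_0$ is continuous in $(\zeta_p,\zeta_q,\alpha_p,\alpha_q)$. For every small $\eps$, some choice of $(\lambda_p,\lambda_q)$ thus gives $c_0=(\bar\rho-\frac12)\bar s$ at the limiting aspect ratios. Then $\K(\tilde v)$ is arbitrarily close to $\K(\Theta-\bar s/2)$, which tends to $\bar s/2$.
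\end{proof}

\section{Comparisons between estimators}\label{sec:comp}

\begin{proposition}[Strict improvement over the variational estimator]
Let $\J_{\rm var}(\tau)$ be the limiting score of the variational estimator of \cite{BachGauss} with ridge parameter $\tau$. For all $s,\alpha_p,\alpha_q>0$, we have $\sup_{\tau>0}\J_{\rm var}(\tau)<\bar s/2$. For small $\eta$, the estimator of Theorem~\ref{thm:ex} therefore has strictly smaller asymptotic risk under both $\J$ and $\K$.
\end{proposition}

\begin{proof}
By \cite[Theorem 1]{BachGauss}, $\J_{\rm var}(\tau)=\xi s/B-\xi^2/2$, where $\xi\ge0$ and $B^2=s+\alpha_p+\alpha_q\E[A^2]$. Here $A$ is a positive random variable with mean one, such that $\log A+(\xi\alpha_q/B)A$ is Gaussian with variance $\xi^2$. Thus
\[
\J_{\rm var}(\tau)=\frac{s^2}{2(s+\alpha+\alpha_q\Var A)}-\frac12\Big(\xi-\frac sB\Big)^2 .
\]
Suppose that this tends to $\bar s/2$ along a sequence of $\tau$. Then $\Var A\to0$ and $\xi^2\to\bar s>0$. The first limit makes $\log A+(\xi\alpha_q/B)A$ converge in probability to a constant, which contradicts the second.
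\end{proof}

\paragraph{Weak signal.}
Take $\alpha=\beta s$ and $s\to0$. The optimal risk under $\J$ and $\K$ is exactly $\beta s/(2(1+\beta))$, which is the first-order term in \cite[Proposition 8]{BachGauss}. All the second-order terms that separate the two estimators there can thus be removed. Under $\LL$, the expansion $F_1(s)=s/2-s^2/12+O(s^3)$ shows that the smallest second-order term is $s^2/(12(1+\beta)^2)$.

\paragraph{Strong signal.}
Suppose that a kernel fit of size at most $m^{k+1-\delta}$ does no worse than $u=0$ on its own population objective, that is, $\LL\ge0$. For $s\ge2$, taking $c=1/s$ in \eqref{eq:trade} gives
\[
\K\le s\,\varphi(k/s)+O(\log s)+o_\P(1).
\]
For such fits, the barrier therefore applies to the log-density ratio as well. In the proportional regime, $F_1(s)\sim\log s$, and the same argument gives $\K\le O(\log s)+o_\P(1)$. The optimum $\bar s/2$ is close to $s/2$, so for large $s$ it can only be approached by fits with negative $\LL$.

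\section{Conclusion}

\paragraph{Summary.}
In the Gaussian location model with proportional sample sizes, a suitable kernel brings the spectral estimator arbitrarily close to the optimal risk for the log-density ratio. No fixed kernel makes its two-potential bound tight with polynomially many observations. The exponent of $m$ needed for risk $\eps$ is asymptotic to $s\log^2(1/\eps)/(4\pi^2)$.

\paragraph{Limitations and extensions.}
Theorem~\ref{thm:ex} uses knowledge of $s$, as do the optimized ridge parameters of \cite{BachGauss}. Its ridge is exponentially small in $1/\eps$, and it relies on the true log-density ratio being affine. It shows what is attainable and is not a general tuning rule. We have not determined the optimal score at the critical sizes $m^{k+o(1)}$ for $k\ge2$. Finally, the lower bounds under $\LL$ do not apply to features that are nonlinear functions of a learned direction, such as the neural networks of \cite{BachSpec}. Corollary~\ref{cor:exp} measures how much such feature learning could save.

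\appendix

\section{Proof of Theorem~\ref{thm:pop}}\label{app:pop}

We first define $\varphi$ as a limit, and identify it with the curve \eqref{eq:curve} in Steps 3--5.

\medskip\noindent\emph{Step 1: superadditivity.}
Take the product of two one-dimensional models with strengths $s_1$ and $s_2$, which has strength $s_1+s_2$. On $\mathcal P_{k_1}\otimes\mathcal P_{k_2}\subset\mathcal P_{k_1+k_2}$, the operator in \eqref{eq:spec} is $A=A_1\otimes A_2$, and
\[
A\log A=(A_1\log A_1)\otimes A_2+A_1\otimes(A_2\log A_2).
\]
Hence $F_{k_1+k_2}(s_1+s_2)\ge F_{k_1}(s_1)+F_{k_2}(s_2)$. The function $s\mapsto F_{\lfloor\kappa s\rfloor}(s)\in[0,s/2]$ is thus superadditive. By Fekete's lemma,
\[
\varphi(\kappa):=\lim_{s\to\infty}\frac{F_{\lfloor\kappa s\rfloor}(s)}s=\sup_{s>0}\frac{F_{\lfloor\kappa s\rfloor}(s)}s .
\]
This gives (a). The function $\varphi$ is nondecreasing. Superadditivity with $k_i=\lfloor\kappa_is_i\rfloor$ shows that it is concave, and hence continuous on $(0,\infty)$.

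\medskip\noindent\emph{Step 2: the ends of the curve.}
Let $X$ and $X'$ be independent, with densities $\frac12\Ss'(r-\theta)$ and $\frac12\Ss'(r+\theta)$ on $[-T/2,T/2]$. These are logistic laws centered at $\theta$ and $-\theta$, reduced modulo $T$. Then \eqref{eq:curve} reads $\varphi_T=\P(X'>X)>0$. By strict monotonicity in \eqref{eq:theta}, $\theta$ is continuous in $T$, and so is $\kappa_T$.

As $T\to\infty$, we have $\theta\to\infty$. Indeed, if $\theta\le B$ along a sequence, the left side of \eqref{eq:theta} is at least $\coth(2B)-o(1)$, while the right side tends to $1$. Since $\theta<T/4$, it follows that $\kappa_T\to0$ and $\varphi_T\to0$.

For $T\to0$, we use
\[
\Cs(\xi)=\frac{2\xi}T+\frac\pi T\sum_{j\in\mathbb Z}\cot\frac{\pi(\xi+ij\pi)}T,\qquad
\frac{\Ss'(r)}2=\frac1T\Big(1+2\sum_{j\ge1}g_j\cos\frac{2\pi jr}T\Big),\qquad
g_j=\frac{\pi^2j/T}{\sinh(\pi^2j/T)} .
\]
The first identity holds because both sides are odd and have the same poles, residues and quasi-periods. The second is Poisson summation. With $\psi=2\pi\theta/T\in(0,\pi/2)$, Eq.~\eqref{eq:theta} becomes $(\pi/T)\cot\psi=1-\psi/\pi+o(1)$, so $\cot\psi=O(T)$. Therefore
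\[
4\kappa_T=-\Cs'(2\theta)=\frac{\pi^2}{T^2}-\frac2T+O(1),\qquad
2\pi\sqrt{\kappa_T}=\frac{\pi^2}T-1+o(1).
\]
The Fourier series gives $\E[X]=-\E[X']=\frac T\pi g_1(\sin\psi+o(1))$, and $\varphi_T=\frac12+\E[X'-X]/T+O(g_1^2)$. Hence
\[
\frac12-\varphi_T\sim\frac{2g_1}\pi\sim\frac{4\pi}Te^{-\pi^2/T}\sim\frac8e\sqrt{\kappa_T}\,e^{-2\pi\sqrt{\kappa_T}} .
\]
Thus $\kappa_T$ takes every positive value, and $\kappa_T\to\infty$ forces $T\to0$. We show below that $\varphi(\kappa_T)=\varphi_T<1/2$. This gives (b). It also gives the bijection, because a concave nondecreasing function that never reaches its limit is strictly increasing.

\medskip\noindent\emph{Step 3: an explicit equilibrium measure.}
Fix $T$, and set
\[
W(\xi)=\tfrac12\big[\Cs(2\theta)-\Cs(\theta+\xi)\big],\qquad z(\xi)=W(\xi)+W(-\xi).
\]
Then $W(\xi+T)=W(\xi)-1$. The function $z$ is even and elliptic, with periods $T$ and $i\pi$, and its only poles are simple ones at $\pm\theta$, with $z\sim1/(2(\xi-\theta))$ near $\theta$. It is thus a real M\"obius transform of the Weierstrass function of this rectangular lattice. Consequently, it maps the rectangle $0<\Re\xi<T/2$, $0<\Im\xi<\pi/2$ conformally onto the lower half-plane, and the corners satisfy
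\[
x_1:=z(0)\ <\ x_2:=z(i\pi/2)\ <\ z(\xi_*)\ <\ x_3:=z(T/2),\qquad \xi_*=T/2+i\pi/2 .
\]
By \eqref{eq:theta}, $W(\xi_*)=0$. Hence $W(-\xi_*)=1$ and $z(\xi_*)=1$. Let $I_0=[x_1,x_2]$ and $I_1=[1,x_3]$, the images of $\Re\xi=0$ and $\Re\xi=T/2$. By reflection, $z$ maps the cylinder $\{0<\Re\xi<T/2\}/i\pi\mathbb Z$ conformally onto the Riemann sphere minus $I_0\cup I_1$.

As a function of $z$, $W$ is holomorphic off $I_0\cup I_1$, real on the rest of the real line, and continuous up to that line from either side. It vanishes at infinity, where $zW\to-\Cs'(2\theta)/4=\kappa_T$. We have $\Im\coth(a+ib)<0$ for real $a$ and $0<b<\pi/2$, so $\Im W>0$ when $\Im z<0$. By Stieltjes inversion, $W=\int d\mu(y)/(z-y)$, where $\mu$ is a positive measure of mass $\kappa_T$ on $I_0\cup I_1$ with bounded density. Define the continuous function
\[
U(z)=2\int\log|z-y|\,d\mu(y)-2\int\log|1-y|\,d\mu(y).
\]
On $\R$, it is continuously differentiable, with $U'=2\Re W=W(\xi)+W(\bar\xi)$. We have $\bar\xi=-\xi$ on $I_0$ and $\bar\xi=T-\xi$ on $I_1$. Thus $U'(x)=x$ on $I_0$, and $U'(x)=x-1$ on $I_1$.

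Parameterize the gap $[x_2,1]$ by $\xi=r+i\pi/2$, $0\le r\le T/2$. Put $a(r)=W(r+i\pi/2)$ and $b(r)=a(-r)$, so that $z=a+b$. Then $a(0)=b(0)=x_2/2$, $a(T/2)=0$, and $2a\,d(a+b)=d(a^2+ab)+a\,db-b\,da$. Therefore
\[
\frac{x_2^2}2-U(x_2)=\frac{x_2^2}2+\int_0^{T/2}2a\,(a+b)'\,dr=\int_0^{T/2}(ab'-ba')\,dr=\int_{-T/2}^{T/2}ab'\,dr=\varphi_T .
\]
Off $I_0\cup I_1$, we have $U''<0$ on $\R$. So $U(x)-x^2/2$ and $U(x)-(x-1)^2/2$ are concave on $\R$, and their derivatives vanish exactly on $I_0$ and $I_1$, respectively. We conclude that, for real $x$,
\begin{equation}\label{eq:U}
U(x)\le\frac{x^2}2-\varphi_T\ \text{ with equality exactly on $I_0$},\qquad
U(x)\le\frac{(x-1)^2}2\ \text{ with equality exactly on $I_1$}.
\end{equation}
At $x=1$, the first inequality gives $\varphi_T<1/2$. Since $U(1)=U'(1)=0$, we also have $U<0$ on $[x_2,1)$.

\medskip\noindent\emph{Step 4: the bound $\varphi(\kappa_T)\le\varphi_T$.}
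Rescale the one-dimensional model to $q=\N(0,1/s)$ and $p=\N(1,1/s)$, and let $e_s(\lambda)=\min_{\Pk}\mathcal E_{s\lambda}$, which is nondecreasing in $\lambda$. By \eqref{eq:Fk},
\begin{equation}\label{eq:resc}
\frac{F_k(s)}s=\int_\R\big[1-\rho-e_s(\lambda)\big]d\lambda,\qquad\rho=\frac1{1+e^{s\lambda}} .
\end{equation}
The integrand is nonnegative (take $f=\rho$) and at most $\min(1,e^{s\lambda})$. Minimizing over all $f$ shows that it is also at most $\E_p[L/(L+e^{s\lambda})]\le e^{s(1-\lambda)}$. Dominated convergence therefore applies as $s\to\infty$. It suffices to show that $e_s(\lambda)\to1$ when $\lambda>\varphi_T$ and $k=\lfloor\kappa_Ts\rfloor$.

As $e_s(\lambda)\le1$, the minimizer $f$ satisfies $\E_p[f^2]\le4$ and $\E_q[f^2]\le e^{-s\lambda}$. Expand $f$ in the Hermite bases of $p$ and $q$, and use Cram\'er's inequality $h_j(r)^2\le2e^{r^2/2}$ \cite{Indritz}. For real $x$, this gives
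\begin{equation}\label{eq:cramer}
\frac2s\log|f(x)|\le\min\Big\{\frac{x^2}2-\lambda,\ \frac{(x-1)^2}2\Big\}+\frac{\log(8k+8)}s .
\end{equation}
Let $\chi(z)=1-2\Re\xi(z)/T$. This function is harmonic off $I_0\cup I_1$ and continuous on the sphere, with value $1$ on $I_0$ and $0$ on $I_1$. Since $z'(\xi_*)=0$, there is $c>0$ such that $\chi(x)\ge c\sqrt{1-x}$ on $[x_2,1]$.

For small $\delta>0$, consider
\[
z\mapsto\frac2s\log|f(z+\delta)|-U(z)+(\lambda-\varphi_T)\chi(z).
\]
It is subharmonic off $I_0\cup I_1$, and bounded above near infinity because $k\le\kappa_Ts$. By \eqref{eq:U} and \eqref{eq:cramer}, it is at most $C\delta+o(1)$ on $I_0\cup I_1$, where $C$ depends only on $T$. The maximum principle extends this bound to the plane. For $x\in[1-2\delta,1-\delta/2]$, we have $U(x)\le0$, and so
\[
\frac2s\log|f(x+\delta)|\le-(\lambda-\varphi_T)\,c\sqrt{\delta/2}+C\delta+o(1).
\]
Fix $\delta$ so small that the limit of the right side is negative. Then $f\to0$ uniformly on $[1-\delta,1+\delta/2]$, whose $p$-probability tends to one. Hence $e_s(\lambda)\ge\E_p[(1-f)^2]\ge1-o(1)$.

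\medskip\noindent\emph{Step 5: the bound $\varphi(\kappa_T)\ge\varphi_T$.}
Let $0<\lambda<\varphi_T$. We show that, for all small $\eps>0$, $e_s(\lambda)\to0$ when $k=\lfloor(\kappa_T+\eps)s\rfloor$. By \eqref{eq:resc}, this gives $\varphi(\kappa_T+\eps)\ge\lambda$, and continuity of $\varphi$ gives the claim.

Add to $\mu$ an atom of mass $\eps$ at $x_3$, and let
\[
U_\eps(x)=U(x)+2\eps\log\frac{|x-x_3|}{x_3-1}.
\]
This function is strictly concave on $[x_2,1]$, with $U_\eps(1)=0$ and $U_\eps'(1)<0$. Its maximizer $x_0$ on that interval thus satisfies $x_0<1$ and $U_\eps(x_0)>0$. Moreover, $x_0\to1$ as $\eps\to0$. For small $\eps$, we therefore have $x_0>\max(x_2,\sqrt{2\lambda})$, and we claim that
\begin{equation}\label{eq:strict}
U_\eps(x)-U_\eps(x_0)<\min\Big\{\frac{x^2}2-\lambda,\ \frac{(x-1)^2}2\Big\}\qquad\text{for all }x\in\R .
\end{equation}
Indeed, $U_\eps-U\le C\eps(1+|x|)$. By \eqref{eq:U} and the logarithmic growth of $U$, the first parabola exceeds $U$ by a fixed multiple of $1+x^2$ on $\R$. The second does so outside $(x_2,2x_3-1)$. On $[1,2x_3-1]$, use $U_\eps\le U$ and $U_\eps(x_0)>0$. On $[x_2,1]$, the left side of \eqref{eq:strict} is negative except at $x_0$, where the second parabola is positive.

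Choose $k+1$ distinct nodes in $I_0\cup I_1$ whose counting measure, divided by $s$, converges weakly to $\mu+\eps\delta_{x_3}$. Let $\omega$ be the monic polynomial with these zeros. Let $f\in\Pk$ take the value $0$ at the nodes in $I_0$ and $1$ at the nodes in $I_1$. The residue theorem in the half-plane $\Re z>x_0$ gives Hermite's formula
\[
\big|f(x)-1_{x>x_0}\big|=\frac1{2\pi}\bigg|\int_{\Re z=x_0}\frac{\omega(x)}{\omega(z)}\,\frac{dz}{z-x}\bigg|,\qquad x\ne x_0 .
\]
The nodes are real and bounded, so $|\omega(x_0+iy)|\ge|\omega(x_0)|(1+y^2/C)^{1/2}$. Also, $|x_0+iy-x|\ge|x-x_0|^{1/4}|y|^{3/4}$. Thus
\begin{equation}\label{eq:herm}
\big(f(x)-1_{x>x_0}\big)^2\le C\,|x-x_0|^{-1/2}\,\frac{\omega(x)^2}{\omega(x_0)^2}.
\end{equation}
The logarithm is upper semicontinuous, and $x_0$ stays away from the nodes. Whenever $x_s\to x$, we therefore have
\[
\limsup_{s\to\infty}\frac2s\log\Big|\frac{\omega(x_s)}{\omega(x_0)}\Big|\le U_\eps(x)-U_\eps(x_0).
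\]
By \eqref{eq:strict} and compactness, the right side of \eqref{eq:herm} has exponentially small integral against $p+e^{s\lambda}q$ on any fixed bounded interval. Outside a large interval, the same follows from $|\omega(x)|\le(|x|+C)^{k+1}$. Finally, $p(x\le x_0)+e^{s\lambda}q(x>x_0)\to0$, since $\sqrt{2\lambda}<x_0<1$. Hence $\mathcal E_{s\lambda}(f)\to0$.

\medskip\noindent\emph{Step 6: fixed signal.}
Parts (a) and (b) give the lower bound on $s/2-F_k(s)$ in (c). For the upper bound, take $q=\N(0,1)$ and $y=\log L=\sqrt s\,x-s/2$. The unconstrained minimizer of $\mathcal E_\ell$ is $f_\ell=1/(1+e^{\ell-y})$, and \eqref{eq:f} gives
\[
\frac s2-F_k(s)=\int_\R\min_{f\in\Pk}\|f-f_\ell\|^2_{L^2(p+e^\ell q)}\,d\ell .
\]
Fix $\eta\in(0,1)$ and let $\nu=\N(0,1+\eta)$, so that $p+q\le C\nu$. Constants now depend on $(s,\eta)$. We use the Fourier representation
\[
f_\ell=\frac12+\int_0^\infty\frac{\sin(\omega(y-\ell))}{\sinh(\pi\omega)}\,d\omega .
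\]
By the Hermite generating function, the squared $L^2(\nu)$-distance from $e^{i\omega y}$ to complex polynomials of degree at most $k$ is the probability that a Poisson variable of mean $(1+\eta)s\omega^2$ exceeds $k$. For $\omega\le\Omega=(1-\eta)\sqrt{k/s}$, this probability is at most $C\omega^2e^{-ck}$. Frequencies above $\Omega$ contribute at most $Ce^{-\pi\Omega}$ to $f_\ell$, uniformly in $x$ and $\ell$. The range $|\ell|\le\eta\sqrt k$ thus contributes at most
\[
C\sqrt k\,\exp\big(\eta\sqrt k-2\pi(1-\eta)\sqrt{k/s}\big).
\]

For $\ell>\eta\sqrt k$, use $|f_\ell-\sum_{j=1}^J(-1)^{j-1}e^{j(y-\ell)}|\le e^{(J+1)(y-\ell)}$. By the same generating function, each $e^{jy}$ with $|j|\le J$ is within squared distance $C_Je^{-k}$ of $\Pk$ in $L^2(\nu)$. The integrand is then at most $C_J(e^{-k-|\ell|}+e^{-(2J+1)|\ell|})$. The same bound holds for $\ell<-\eta\sqrt k$, by expanding $1-f_\ell$ in powers of $e^{\ell-y}$. For a large fixed $J$, these two ranges are negligible. Letting $\eta\to0$ proves (c). \qed

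\end{document}
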